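\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{The Minimax Rate for Tree--Free Estimation of the Evolutionary Rate in the Yule--Brownian--Motion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single trait evolves as a Brownian motion with local variance $\sigma^2$ along a pure birth Yule tree with birth rate $\lambda$ and $n$ tips. The trait values at the tips are observed, but the tree is not. We ask how accurately the evolutionary rate $\rho^2=\sigma^2/\lambda$ can be estimated. The sample variance gives a relative error of order $1/\log n$, while a known tree would give $n^{-1/2}$. We prove that the minimax relative error, in probability, has the exact order $(\log n)^{-3/2}$. The main result is the lower bound. It covers all estimators, and remains valid if $\lambda$ and the ancestral state are known and the height of the tree is observed. It follows from a total variation inequality for the unlabelled positions of branching Brownian particles. An explicit estimator shows that the order is attained.
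\end{abstract}

(Keywords: Branching Brownian motion, minimax lower bound, total variation distance, tree--free comparative method, Yule process)

\section{Introduction}\label{intro}
Under the Brownian model of \citet{Fel85}, the trait values of $n$ species with a known phylogeny can be turned into $n-1$ independent normal contrasts. The local variance $\sigma^2$ is then estimated with a relative error of order $n^{-1/2}$. For fossil groups and unresolved clades the phylogeny is not available. A natural response is to model it by a Yule process with birth rate $\lambda$, as was done already by \citet{Edw70}, and to integrate it out. The trait values then depend on $\sigma^2$ and $\lambda$ only through the evolutionary rate $\rho^2=\sigma^2/\lambda$.

This tree--free approach was developed by \citet{SB12}, \citet{CS13} and \citet{MC15}. \citet{BS15a} proved that a multiple of the sample variance is a consistent estimator of $\rho^2$, with a relative standard error close to $1.626/\log n$. They regarded this large error as a major weakness, and attributed it to not using further information on the tree, such as its height. \citet{Did26} has since studied the sample mean and variance for general birth--death trees. For the Ornstein--Uhlenbeck model, see \citet{BS15b} on unknown trees and \citet{AHR17} on known trees.

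The tree--free papers just mentioned analyse particular summaries of the sample. They leave open whether the logarithmic error is a defect of those summaries or the true cost of not knowing the phylogeny. The likelihood is a mixture over all trees and all assignments of the values to the tips, and it might conceivably extract much more from the fine structure of $n$ exactly measured values. We know of no published bound that rules out a polynomial rate.

We show that the cost is real, and determine its order. For one Brownian trait on a Yule tree, no estimator has a relative error of smaller order than $(\log n)^{-3/2}$, in the local minimax sense, and this order can be reached. Observing the height of the tree does not change it. In terms of accuracy, $n$ species without their phylogeny are worth an order of $(\log n)^3$ independent observations.

The idea of the proof is as follows. Put $t=\log n$. The effect of changing $\sigma^2$ is a sum over the speciation events, each weighted by its age, which is typically at most of order $t$. These events fill a space--time region with area of order $t^2$. Because the particles are unlabelled, a unit square contributes a bounded amount, however many particles it holds. Uncorrelated contributions would add up to $t\cdot t$. However, where the population is dense, the contributions are tied together by the heat equation. This leaves an order of $t$ degrees of freedom, and the total becomes $t\cdot\sqrt t$. The principle that large generations reveal little beyond two moments goes back to \citet{Loc82}, for Galton--Watson processes. Here we also have to count the spatial degrees of freedom, up to the sparsely populated front.

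The paper is organized as follows. Section \ref{main} gives the model and the results. Section \ref{outline} reduces the main theorem to two lemmata and Proposition \ref{key}. Section \ref{squares} states two estimates for space--time squares, from which Proposition \ref{key} is derived in Section \ref{pkey}. The harder estimate is proved in Section \ref{pblock}, and the lemmata are proved in Sections \ref{plem} and \ref{pbessel}. Section \ref{pupper} treats the estimator. Appendices \ref{AppA} and \ref{AppB} contain auxiliary results on particle counts and on the heat equation.

\section{The main results}\label{main}
The model has parameters $(\lambda,n,X_0,\sigma^2)$. One particle starts at $X_0$. Particles move as independent Brownian motions on the real line with local variance $\sigma^2$, and each splits in two at rate $\lambda$. The time $T_k$ spent with $k$ particles is exponential with parameter $\lambda k$, and the height of the $n$-tree is $U_n=T_1+\dots+T_n$. The sample $X=(X_1,\dots,X_n)$ consists of the positions just before time $U_n$, listed in uniformly random order. This is the model of \citet{BS15a}. It corresponds to the Yule tree conditioned on $n$ tips, under the improper uniform prior for the time of origin \citep{Ger08}.

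For fixed $\lambda$ and $X_0$, let $\Pro_{n,\rho}$ be the joint law of $(U_n,X)$ when $\sigma^2=\lambda\rho^2$.

\begin{theorem}\label{thmTV}
There is an absolute constant $C$ such that for all $n\ge2$ and $\rho_0,\rho_1>0$,
\[
\sup_B|\Pro_{n,\rho_1}(B)-\Pro_{n,\rho_0}(B)|\le C(\log n)^{3/2}\,\big|\log(\rho_1^2/\rho_0^2)\big| .
\]
\end{theorem}

To see that the factor $(\log n)^{3/2}$ cannot be reduced, we need an estimator. Write $t=\log n$, let $S_n^2$ be the sample variance, and put
\[
R_n^2=\Big(\frac{n+1}{n-1}\sum_{k=1}^n\frac1k-\frac{2n}{n-1}\Big)^{-1}S_n^2 .
\]
According to \citet{BS15a},
\begin{equation}\label{pilot}
\E[R_n^2/\rho^2]=1,\qquad \Var[R_n^2/\rho^2]=O(t^{-2}).
\end{equation}
Round this estimate by defining $r_n>0$ through $r_n^{-2}=\exp(\lfloor t\log R_n^2\rfloor/t)$, and let
\[
I_n(r)=5\int_{\pi/2-0.1}^{\pi/2+0.1}\frac{\big|\sum_j\exp(re^{i\varphi}X_j)\big|^2}{\sum_j\big|\exp(re^{i\varphi}X_j)\big|^2}\,d\varphi .
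\]
The function $\kappa(y)=\int_0^1e^{ys}ds$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Define
\begin{equation}\label{est}
\hat\rho_n^2=r_n^{-2}\exp\Big\{-\frac1t\,\kappa^{-1}\Big(\frac{I_n(r_n)}{2t}\Big)\Big\}.
\end{equation}

\begin{theorem}\label{thmMM}
(i) Fix $\lambda$, $X_0$ and $n\ge2$, and let $\tilde\rho^2$ be any positive estimator based on $(U_n,X)$. For all $\rho_0>0$ and $\varepsilon\in(0,1)$ there is a $\rho$ with $|\log(\rho^2/\rho_0^2)|\le2(\log n)^{-3/2}$ such that
\[
\Pro_{n,\rho}\big(|\log(\tilde\rho^2/\rho^2)|<\varepsilon(\log n)^{-3/2}\big)\le C\sqrt\varepsilon,
\]
where $C$ is an absolute constant.

(ii) The estimator \eqref{est}, which uses only $X$, satisfies
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\lambda,X_0,\rho}\Pro_{n,\rho}\big(|\log(\hat\rho_n^2/\rho^2)|>K(\log n)^{-3/2}\big)=0 .
\]
\end{theorem}

Part (i) follows from Theorem \ref{thmTV} by the usual testing argument. Take $\log\rho_j^2=\log\rho_0^2+2j\varepsilon t^{-3/2}$ for the integers $0\le j<\varepsilon^{-1/2}$. The events $\{|\log(\tilde\rho^2/\rho_j^2)|<\varepsilon t^{-3/2}\}$ are disjoint, so one of them has $\Pro_{n,\rho_0}$-probability at most $\sqrt\varepsilon$. Passing to $\Pro_{n,\rho_j}$ adds at most $2Cj\varepsilon\le2C\sqrt\varepsilon$. Part (ii) is proved in Section \ref{pupper}.

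Theorem \ref{thmTV} also limits what the trait says about the phylogenetic diversity $\mathrm{PD}_n=\sum_kkT_k$, the total branch length studied by \citet{CS13}. For bounded $f$, the derivative of $\E f(X)$ in $\log\lambda$ equals $\E[f(X)(n-\lambda\mathrm{PD}_n)]$. Since the law of $X$ depends on $\lambda$ only through $\rho^2$, we get
\[
\E\big|\E[\lambda\mathrm{PD}_n\mid X]-n\big|\le C(\log n)^{3/2}.
\]
The variable $\lambda\mathrm{PD}_n$ has mean $n$ and standard deviation $\sqrt n$. Thus, even with all parameters known, the trait values predict a vanishing part of its fluctuations.

These results determine the order of the error but not the best constant, and we do not claim that \eqref{est} improves on $R_n^2$ for small clades. In the lower bound the observed height has its distribution under the model, and no part of the topology is observed.

\section{Outline of the proof of Theorem \ref{thmTV}}\label{outline}
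By shifting and scaling, we may work with the \emph{standard} process, for which $\lambda=\sigma=1$ and $X_0=0$. The sample for another value of $\sigma$ is then $\sigma X$. We let the process run forever. Denote by $\xi_s$ the point measure of the positions at time $s$, by $N_s$ its mass, and by $\F_s$ the history up to time $s$, genealogy included. We write $p_r$ for the $N(0,r)$ density and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Positive constants $C,c$ may change from line to line.

For a functional $F$ of $(\xi_r)_{r>s}$, let $F_s(\xi)$ be its expectation when the process is started from $\xi$ at time $s$. For a splitting $b$ at the space--time point $P_b=(s_b,x_b)$, put
\[
\Gamma_bF=\partial_y\partial_{y'}F_{s_b}(\xi_{s_b}-2\delta_{x_b}+\delta_y+\delta_{y'})\big|_{y=y'=x_b}.
\]
This is the mixed derivative with respect to translations of the two daughter clades. By \eqref{smooth} below, it exists for every bounded functional of $(\xi_r)_{r\ge s_b+u}$, $u>0$.

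In the next two lemmata $F=f(U_n,X)$, where $f$ is smooth, compactly supported, symmetric in the trait values, and $|f|\le1$. The constants do not depend on $f$ or on $n\ge2$.

\begin{lemma}\label{Lder}
We have
\[
\Big|\frac{d}{d\sigma^2}\E f(U_n,\sigma X)\Big|_{\sigma=1}+\E\sum_b\Gamma_b\big[(U_n-s_b)_+F\big]\Big|\le Ct .
\]
\end{lemma}

\begin{lemma}\label{Lrecent}
The most recent splittings satisfy
\[
\Big|\E\sum_b\Gamma_b\big[(U_n-s_b)_+\one\{s_b\ge\lfloor U_n\rfloor-1\}F\big]\Big|\le Ct .
\]
\end{lemma}

The remaining splittings are handled by the following key result, in which the time of observation is deterministic.

\begin{proposition}\label{key}
Let $T\ge2$ be an integer and $a$ a measurable function with $|a(s)|\le T-s$ on $[0,T-1)$. For every bounded measurable $\Phi$,
\[
\Big|\E\sum_{b:\,s_b<T-1}a(s_b)\,\Gamma_b\Phi(\xi_T)\Big|\le CT^{3/2}\|\Phi(\xi_T)\|_2 .
\]
\end{proposition}

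To deduce Theorem \ref{thmTV}, note that the density of $U_n$ is $ne^{-s}(1-e^{-s})^{n-1}\le Ce^{-|s-t|}$. On the event $\{\lfloor U_n\rfloor=T\}$ write $U_n-s=(T-s)+(U_n-T)$. Apply Proposition \ref{key} with
\[
a(s)=T-s,\qquad\Phi(\xi_T)=\E[F\one\{\lfloor U_n\rfloor=T\}\mid\xi_T],
\]
and again with $a=1$ and $(U_n-T)F$ in place of $F$. In both cases $\|\Phi(\xi_T)\|_2\le Ce^{-|T-t|/2}$. Summing over $T$ and using the two lemmata, we obtain
\[
\Big|\frac{d}{d\sigma^2}\E f(U_n,\sigma X)\Big|_{\sigma=1}\Big|\le Ct^{3/2}.
\]
Rescaling $f$ gives the same bound for the derivative in $\log\sigma^2$ at every $\sigma$. It remains to integrate in $\log\sigma^2$ and take the supremum over $f$.

\section{Splittings in a space--time square}\label{squares}
We first collect three tools.

\emph{Smoothing.} Let $\zeta^P$ be the configuration, at a given later time $s+u$, of a clade started at $P=(s,x)$, and let $M$ be its size. Given the tree, the covariance matrix of the positions is
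\begin{equation}\label{cov}
\int_s^{s+u}\sum_{\ell\text{ alive at }r}\one_\ell\one_\ell^{\top}\,dr\ \succeq\ \int_s^{s+u}\frac{\one\one^\top}{\#\{\ell\text{ alive at }r\}}\,dr\ \succeq\ \frac uM\one\one^\top .
\end{equation}
Here $\one_\ell$ indicates the descendants of the lineage $\ell$, and we used the Cauchy--Schwarz inequality. Hence $\zeta^P$ is a configuration $\eta$, with a law not depending on $x$, shifted by
\begin{equation}\label{shift}
Y=x+\sqrt{u/M}\,G,
\end{equation}
where $G$ is standard normal and independent of $\eta$. Differentiating an expectation $j$ times in $x$ inserts the factor $(M/u)^{j/2}$ times a Hermite polynomial in $G$. As $M$ is geometric with mean $e^u$, for bounded measurable $\phi$ we get
\begin{equation}\label{smooth}
|\partial_x^j\E\phi(\zeta^P)|\le C_j\min(1,u)^{-j/2}\|\phi(\zeta^P)\|_2 .
\end{equation}
For $u>1$ this follows by first conditioning on the clade at time $s+1$. The same argument bounds mixed derivatives for several independent clades.

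\emph{The spine formula.} Condition on $\xi_{s_0}=\sum_i\delta_{x_i}$, and call these particles the ancestors. For $P=(s,x)$ with $s>s_0$, put
\[
\mu_i(P)=e^{s-s_0}p_{s-s_0}(x-x_i),\qquad \mu=\sum_i\mu_i .
\]
For nonnegative or absolutely summable functionals $Y_b$ of the process with a distinguished splitting,
\begin{equation}\label{spine}
\E\Big[\sum_{b:\,s_b>s_0}Y_b\Bigm|\F_{s_0}\Big]=\sum_i\int\mu_i(P)\,\E^{i,P}[Y_b]\,dP .
\end{equation}
Under $\Pro^{i,P}$ the families of the ancestors other than $i$ evolve as usual. The family of $i$ consists of a Brownian bridge from $(s_0,x_i)$ to $P$, independent standard clades grafted on the bridge at rate 2, and two independent daughter clades started at the splitting $P_b=P$. This is the classical spine decomposition \citep{CR88,HH09}, combined with the unit splitting rate.

\emph{The front.} Put $m_s=\sqrt2s-\frac3{2\sqrt2}\log(1+s)$, and note that $1/3\le m_s'\le\sqrt2$. The position $\max\xi_s$ of the rightmost particle satisfies
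\begin{equation}\label{front}
\Pro(|\max\xi_s-m_s|>y)\le Ce^{-cy},\qquad s,y\ge0,
\end{equation}
see \citet{Bra83} and \citet[Section 2.3]{CHL19}. We call $d(s,x)=m_s-|x|$ the \emph{depth} of the point $(s,x)$.

The first estimate says that a unit square makes a bounded contribution.

\begin{lemma}\label{Lunit}
Let $Q=[j,j+1)\times[k,k+1)$ with integers $j\ge0$ and $k$, and let $|a|\le1$. There is an $\F_{j+2}$-measurable variable $Z_Q$ such that for every bounded functional $F$ of $(\xi_r)_{r\ge j+2}$,
\[
\E\Big[\sum_{b:\,P_b\in Q}a(s_b)\Gamma_bF\Bigm|\F_j\Big]=\E[FZ_Q\mid\F_j],\qquad \|Z_Q\|_4\le Ce^{-c(|k|-m_j)_+}.
\]
\end{lemma}

Taking $F=1$ gives $\E[Z_Q\mid\F_j]=0$. For a square $Q$ of side $L$ made up of unit squares, let $Z_Q$ be the sum of their variables, so that $\|Z_Q\|_4\le CL^2$. If $Q$ has centre $(s_Q,x_Q)$, put
\[
s_0=s_Q-24L,\qquad s_1=s_Q+24L,\qquad \bar Z_Q=\E[Z_Q\mid\xi_{s_0},\xi_{s_1}].
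\]
The second estimate says that, deep inside the population, little of $Z_Q$ is visible at time $s_1$.

\begin{proposition}\label{block}
There are absolute constants $R\ge200$ and $C$ such that, if $RL\le d(s_Q,x_Q)\le3RL^4$, then
\[
\E\bar Z_Q^2\le C\omega,\qquad\text{where }\ \omega=\sqrt L+L^2/s_Q .
\]
\end{proposition}

\section{Proof of Proposition \ref{key}}\label{pkey}
We use a Whitney decomposition of $[0,T-1)\times\mathbb R$. Call a dyadic square of side $L\in\{1,2,4,\dots\}$ \emph{admissible} if $\min(d(s,x),T-s)\ge RL$ throughout it. The maximal admissible squares are disjoint. The parent of such a square is not admissible, so either $d\le3RL$ on the square, or $T-s\le3RL$ on it. We call the square \emph{lateral} in the first case and \emph{terminal} otherwise. The rest of $[0,T-1)\times\mathbb R$ consists of non-admissible unit squares.

On each square $Q$ of this partition, let $a_Q$ be the supremum of $T-s$, and construct $Z_Q$ with the weight $a/a_Q$. The expectation to be estimated is $\sum_Qa_Q\E[\Phi(\xi_T)Z_Q]$. For admissible squares $0\le s_0<s_1\le T$. By the Markov property we may replace their $Z_Q$ by $\bar Z_Q$, and $\E[\bar Z_Q\mid\F_{s_0}]=0$. It suffices to bound the $L^2$ norm of the resulting weighted sum by $CT^{3/2}$.

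\emph{Lateral squares.} For each $L$ and $1\le i\le T/L$, at most $C$ of them have the time range $[iL,(i+1)L)$, and there are none for $i=0$. Variables $\bar Z_Q$ with disjoint intervals $(s_0,s_1)$ are orthogonal. By Proposition \ref{block}, the squares of side $L$ contribute a squared norm of at most
\[
CT^2\sum_{1\le i\le T/L}\Big(\sqrt L+\frac Li\Big)\le CT^3\Big(L^{-1/2}+\frac LT\log\frac{eT}L\Big).
\]
The square roots of these bounds, summed over dyadic $L\le T$, give $CT^{3/2}$.

\emph{Terminal squares.} There are at most $CT/L$ of side $L$, each with $a_Q\le CL$. For $L\le T^{1/4}$ we use $\|\bar Z_Q\|_2\le CL^2$ and get a norm of at most $CTL^2$. For $L>T^{1/4}$, Proposition \ref{block} applies with $\omega\le CL$ and gives $CT\sqrt L$. Both bounds sum to at most $CT^{3/2}$.

\emph{Non-admissible unit squares.} Consider those containing a point of depth less than $R$. By Lemma \ref{Lunit}, the sum of their $Z_Q$ over the time range $[j,j+1)$ has norm at most $C$. Two such sums are orthogonal when the values of $j$ differ by at least 2, so the weighted total is at most $CT\sqrt T$. There are at most $CT$ other non-admissible squares, each with $a_Q\le C$, and they contribute $CT$. \qed

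\section{Proof of Proposition \ref{block}}\label{pblock}
We will fix a large constant $A$, then $R$ much larger than $A^2$, and then assume that $L$ is large in terms of both. For bounded $L$ the claim follows from $\|Z_Q\|_4\le CL^2$. In this section and in Section \ref{pbessel}, the constants $C,c$ do not depend on $A$ or $R$. Let $Q^*$ be the closed square of side $24L$ concentric with $Q$.

\medskip\noindent\emph{Step 1: the density of particles.} Put
\begin{equation}\label{Psi}
K(s,x)=\xi_s([x-1,x+1]),\qquad\Psi(s,x)=\frac{m_s^2-x^2}{2s}.
\end{equation}
Note that $\Psi\ge d/6$ when $d\ge0$. Call $\xi_{s_0}$ \emph{good} if for integers $k$,
\begin{align*}
\log K(s_0,x_Q+k)&\le\Psi(s_0,x_Q+k)+C\sqrt{L+|k|}&&\text{for all }k,\\
\log K(s_0,x_Q+k)&\ge\Psi(s_0,x_Q+k)-C\sqrt L&&\text{for }|k|\le70L .
\end{align*}
By Lemma \ref{Lcount}, with $y=\sqrt{L+|k|}$ and $y=\sqrt L$ respectively, this fails with probability at most $Ce^{-c\sqrt L}$. Until Step 5 we condition on a good $\xi_{s_0}$.

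Let $\psi=\Psi(s_0,x_Q)$ and $v=x_Q/s_0$. Then $\psi\ge RL/12$, $|v|\le\sqrt2$, $s_0\ge s_Q/2$, and
\[
\Psi(s_0,x_Q+k)=\psi-vk-k^2/(2s_0).
\]
From now on positions are measured from $x_Q$. With $r=s-s_0$ and $w(s,x)=e^{\psi-vx+(1+v^2/2)r}$, we have
\[
\mu_i(s,x)=w(s,x)\,e^{-\psi+vx_i}\,p_r(x-vr-x_i).
\]
Let $|s-s_Q|\le12L$, so that $12L\le r\le36L$. Grouping the ancestors by the nearest integer $k$ and using the upper bounds on $K$, we get $\mu\le w\exp(C\sqrt{L+|x|})$, as well as \eqref{far} below. For lower bounds on $\mu$ we keep one interval $[k-1,k+1]$, with $k=\lfloor x-vr\rfloor$ or with $k=0$. This gives
\begin{align}
|\log(\mu/w)|&\le C\omega&&\text{on }Q^*,\label{flat}\\
|\log\mu(s,x)-\psi|&\le C(L+x^2/L)&&\text{for }|s-s_Q|\le12L,\label{rough}\\
\sum_{i:\,|x_i|>AL}\mu_i&\le e^{\psi+CL-cA^2L}&&\text{on }Q.\label{far}
\end{align}

\noindent\emph{Step 2: adding particles.} Let $\Phi$ be a function of the configuration at time $s_1$, with $|\Phi|\le1$, and write $\|\Phi\|_2$ for the conditional norm of $\Phi(\xi_{s_1})$. Our aim is to prove that
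\begin{equation}\label{aim}
|\E[\Phi(\xi_{s_1})Z_Q]|\le C\sqrt\omega\,\|\Phi\|_2+Ce^{-\sqrt L}.
\end{equation}
The effect of adding an independent particle at $P$ is $D_P\Phi(\xi)=\E\Phi(\xi+\zeta^P)-\Phi(\xi)$. Put
\[
h_k(P_1,\dots,P_k)=\E[D_{P_1}\cdots D_{P_k}\Phi(\xi_{s_1})],\qquad H(P,P')=\partial_x\partial_{x'}h_2(P,P'),
\]
where $P=(s,x)$ and $P'=(s',x')$. The following lemma is proved in Section \ref{pbessel}.

\begin{lemma}\label{Lbessel}
(i) Let $k\in\{2,3\}$ and $P_j=(r_j,y_j)$, with $|r_j-s_Q|\le12L$ and $|y_j|\le2AL$. Every spatial derivative of order at most two satisfies
\[
|\partial^\alpha h_k(P_1,\dots,P_k)|\le\exp\{-k\psi/2+C(L+\max_jy_j^2/L)\}.
\]
This remains true if any one ancestor is removed.

(ii) We have
\[
\|H\|:=\Big(\int_{Q^*}\int_{Q^*}H(P,P')^2\mu(P)\mu(P')\,dP\,dP'\Big)^{1/2}\le C\|\Phi\|_2+e^{-L}.
\]
\end{lemma}

\noindent\emph{Step 3: reduction to a trace.} We claim that
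\begin{equation}\label{trace}
\Big|\E[\Phi(\xi_{s_1})Z_Q]-\int_Qa(s)\mu(P)H(P,P)\,dP\Big|\le L^2e^{-L}.
\end{equation}
Fix $P=(s,x)\in Q$. Remove the family of the ancestor $i$, and insert at time $s$ a deterministic configuration $\eta$ and two particles at $y,y'$. Let $g_i(\eta)$ be the derivative $\partial_y\partial_{y'}$ of the resulting expectation of $\Phi$, at $y=y'=x$. Both $\E^{i,P}\Gamma_b\Phi$ and $H(P,P)$ have the form $\E g_i(\eta)$. For the first, $\eta$ consists of the grafted clades at time $s$. For the second, it is the ordinary family of $i$ at time $s$.

The descendants of $\eta$ can be absorbed into the test function, so Lemma \ref{Lbessel}(i) with $k=2$ gives $|g_i(\eta)|\le e^{-\psi+CL}$ for all $\eta$. If $\eta$ lies in $[-2AL,2AL]$, we add its $|\eta|$ points one at a time and use $k=3$, to get
\[
|g_i(\eta)-g_i(0)|\le|\eta|\,e^{-3\psi/2+CA^2L}.
\]
Suppose $|x_i|\le AL$. For both random configurations $\E|\eta|\le e^{CL}$. Given the genealogy, each of their points is normal with mean in $[-AL,AL]$ and variance at most $25L$. So $\eta$ has a point outside $[-2AL,2AL]$ with probability at most $e^{CL-cA^2L}$. Using \eqref{rough} for these ancestors and \eqref{far} for the others, we find
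\[
\sum_i\mu_i(P)\,|\E^{i,P}\Gamma_b\Phi-H(P,P)|\le e^{-\psi/2+CA^2L}+e^{CL-cA^2L}\le e^{-L},
\]
by the choice of $A$ and $R$. Now \eqref{trace} follows from Lemma \ref{Lunit} and \eqref{spine}.

\medskip\noindent\emph{Step 4: the kernel $H$ is nearly of low rank.} Let $\mathcal L=\partial_s+\frac12\partial_x^2+1$. For bounded $\phi$, let $g^{(j)}(P)$ be the expectation of $\phi$ on the sum of $j$ independent copies of $\zeta^P$. Decomposing at the first splitting gives the backward equation
\[
(\partial_s+\tfrac12\partial_x^2)g^{(1)}+g^{(2)}-g^{(1)}=0,\quad\text{that is,}\quad\mathcal L(g^{(1)}-g^{(0)})=-(g^{(2)}-2g^{(1)}+g^{(0)}).
\]
By \eqref{smooth} all spatial derivatives are bounded for $s\le s_1-1$, so the equation holds classically and may be differentiated in space. Hence $\mathcal Lh_2(\cdot,P')(P)=-h_3(P,P,P')$. By Lemma \ref{Lbessel}(i),
\begin{equation}\label{caloric}
|\mathcal LH|\le e^{-3\psi/2+CL}\quad\text{on }Q^*\times Q^*,
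\end{equation}
with $\mathcal L$ acting on either variable.

Apply Lemma \ref{Lheat} with $\Omega=C_1\omega$, where $C_1$ is a large absolute constant. This is allowed, because $\omega/L\le L^{-1/2}+2/R$. Write $\mathcal K=\mathcal K_0+\mathcal K_1$. Using the lemma in the first variable and then in the second, we obtain from \eqref{caloric}
\[
|H-(\mathcal K\otimes\mathcal K)H|\le e^{-3\psi/2+CL}\quad\text{on }Q\times Q .
\]
By the Cauchy--Schwarz inequality and \eqref{flat},
\[
|(\mathcal K_1\otimes\mathcal K)H(P,P')|\le CL^2e^{-\Omega+C\omega}\,\|H\|\,(\mu(P)\mu(P'))^{-1/2}.
\]
Since $\|H\|\le C$, the kernel $H_0=(\mathcal K_0\otimes\mathcal K)H$ therefore satisfies
\begin{equation}\label{H0}
|H-H_0|(P,P')\le e^{-2\sqrt L}(\mu(P)\mu(P'))^{-1/2}\quad\text{for all }P,P'\in Q .
\end{equation}
For every $P'$ the function $H_0(\cdot,P')$ lies in one space $\mathcal V$ of dimension at most $C\omega$. Write $H_0(P,P')=\sum_j\phi_j(P)\chi_j(P')$, where $(\phi_j)$ is an orthonormal basis of $\mathcal V$ in $L^2(Q,\mu)$. Then
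\[
\Big|\int_Qa\mu H_0(P,P)\,dP\Big|\le\sum_j\|\chi_j\|_{L^2(Q,\mu)}\le C\sqrt\omega\,\|H_0\|_{L^2(Q\times Q,\,\mu\otimes\mu)}.
\]
Together with \eqref{trace}, \eqref{H0} and Lemma \ref{Lbessel}(ii), this proves \eqref{aim}.

\medskip\noindent\emph{Step 5: conclusion.} Given a good $\xi_{s_0}$, the variable $Z'=\bar Z_Q\one\{|\bar Z_Q|\le L^4\}$ is a function of $\xi_{s_1}$. Taking $\Phi=Z'/L^4$ in \eqref{aim} gives $\|Z'\|_2^2\le C\sqrt\omega\|Z'\|_2+C$, and so $\|Z'\|_2^2\le C\omega$, conditionally. Unconditionally $\E\bar Z_Q^4\le CL^8$, so that
\[
\E[\bar Z_Q^2;\,|\bar Z_Q|>L^4]\le C,\qquad\E[\bar Z_Q^2;\,\xi_{s_0}\text{ is not good}]\le CL^4e^{-c\sqrt L}\le C .
\]
Adding the three bounds finishes the proof. \qed

\section{Proofs of Lemmata \ref{Lder}, \ref{Lrecent}, and \ref{Lunit}}\label{plem}
\begin{proof}[Proof of Lemma \ref{Lder}]
Given the tree, $\sigma X$ is centred normal with covariances $\sigma^2(U_n-\tau_{ij})$, where $\tau_{ij}$ is the coalescent time of the tips $i,j$ and $\tau_{ii}=0$. By the heat equation for the normal law, the derivative in the lemma equals
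\[
\tfrac12\E\Big[U_n\Big(\sum_i\partial_i\Big)^2f\Big]-\E\sum_{i<j}\tau_{ij}\,\partial_i\partial_jf .
\]
The pairs coalescing at $b$ have $\tau_{ij}=U_n-s_b$. The sum of $\partial_i\partial_j$ over these pairs is the mixed derivative with respect to translations of the two daughter clades. So the second expectation is the one in the statement. Since the derivatives of $f$ are bounded, this representation also justifies splitting that expectation into countably many parts according to the value of $U_n$.

By the first inequality in \eqref{cov}, the covariance matrix dominates $(U_2/2)\one\one^\top$. As in \eqref{smooth}, the conditional expectation of $(\sum_i\partial_i)^2f$ is then at most $C/U_2$ in absolute value. Finally, $\E[U_n/U_2]=1+\E[U_n-U_2]\E[1/U_2]\le Ct$.
\end{proof}

The other two lemmata rest on a symmetrization in the spirit of \citet{Hoe48}. For $P=(s,x)$ with non-integer $s$, we use \eqref{spine} with the ancestors at time $j=\lfloor s\rfloor$. Put
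\[
r=s-j,\qquad q_i(P)=e^{-(x-x_i)^2/(2r)},\qquad q=\sum_iq_i,
\]
so that $\mu\le2r^{-1/2}q$. Independently of the others, the ancestor $i$ has a descendant in $[x-1,x+1]$ at time $j+1$ with probability at least $cq_i$. Hence \eqref{front} and symmetry give
\begin{equation}\label{occupied}
\E\min(1,q(P))\le Ce^{-c(|x|-m_s)_+}.
\end{equation}

\begin{lemma}\label{Lsym}
Let $0<u\le1$. There is a function $V$ of $(\xi_j,i,P,\xi_{s+u})$ such that for all bounded functionals $F$ of the configurations from time $s+u$ on, and all $p\ge2$,
\[
\E^{i,P}\Gamma_bF=\E^{i,P}[FV],\qquad\big(\E^{i,P}|V|^p\big)^{1/p}\le\frac{C_p}{u\,(1+\sqrt u\,q(P))}.
\]
\end{lemma}

\begin{proof}
By the Markov property we may assume that $F$ is a function of $\xi_{s+u}$. Let $\nu$ be the law of the pair $(\eta,Y)$ in \eqref{shift}. Define the probability measure $\tilde\nu=c_0^{-1}M^{-1/2}\nu$, where $c_0=\E M^{-1/2}\in[e^{-1},1]$. The derivative of $\nu$ in $x$ is $S\tilde\nu$, with $S=c_0M^{3/2}(Y-x)/u$. Under $\tilde\nu$ the variable $S$ is centred, and $\|S\|_p\le C_pu^{-1/2}$.

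Each daughter clade has the law $\nu\ge c_0\tilde\nu$. Consider next an ancestor $l\ne i$. With probability $e^{-r}$ it does not split before time $s$. Its family is then a copy of $\eta$ with a $N(x_l,r+u/M)$ shift. For $\gamma>0$ we have
\[
p_{r+\gamma}(y-x_l)\ge\sqrt{\frac\gamma{r+\gamma}}\;q_l\,p_\gamma(y-x),\quad\text{because}\quad\frac{(y-x_l)^2}{r+\gamma}\le\frac{(x-x_l)^2}r+\frac{(y-x)^2}\gamma .
\]
Taking $\gamma=u/M$, we see that the law of this family dominates $c\sqrt u\,q_l\tilde\nu$.

We can therefore mark each daughter clade with probability $c_0$, and each family $l\neq i$ with probability $c\sqrt u\,q_l$, independently, so that given the marks the marked objects are independent with law $\tilde\nu$. Let $J$ be the number of marked families. If $S_1,S_2$ belong to the daughters, then
\[
\E^{i,P}\Gamma_bF=c_0^{-2}\,\E^{i,P}[F\,S_1S_2;\text{ both daughters are marked}].
\]
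Since $F$ is symmetric in the $J+2$ marked objects, we may replace $S_1S_2$ by
\[
\frac{(S_1+\dots+S_{J+2})^2-(S_1^2+\dots+S_{J+2}^2)}{(J+2)(J+1)}.
\]
Given the marks, this has $L^p$ norm at most $C_pu^{-1}/(J+1)$, by the Marcinkiewicz--Zygmund inequality. Chernoff's bound gives $\E(1+J)^{-p}\le C_p(1+\E J)^{-p}$, and $\E J\ge c\sqrt u\,(q-1)_+$. Let $V$ be the conditional expectation, given $\xi_{s+u}$, of the resulting factor multiplying $F$. Being a Radon--Nikodym derivative between two kernels, it has a jointly measurable version.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lunit}]
Let $V_b$ be the function of Lemma \ref{Lsym} with $u=1$, evaluated at the splitting $b$, and put $Z_Q=\sum_{P_b\in Q}a(s_b)V_b$. The stated identity follows from \eqref{spine}.

To bound the norm, condition on $\F_j$ and put $\beta_b=1/(1+q(P_b))$ and $B=\sum_{P_b\in Q}\beta_b$. Then
\[
I:=\E B=\int_Q\frac{\mu}{1+q}\le2\int_Qr^{-1/2}\min(1,q)\le4 .
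\]
Under $\Pro^{i,P}$, the families other than $i$ contribute to $B$ an amount stochastically smaller than the original $B$. The family $i$ contributes at most its number of splittings before time $j+1$, which has bounded moments of all orders. So \eqref{spine} gives $\E B^{p+1}\le C_pI(1+\E B^p)$. By induction, all moments of $B$ are bounded by constants, also under $\Pro^{i,P}$.

By Jensen's inequality $Z_Q^4\le B^3\sum_b\beta_b(V_b/\beta_b)^4$. Now \eqref{spine}, the Cauchy--Schwarz inequality and Lemma \ref{Lsym} yield $\E[Z_Q^4\mid\F_j]\le CI$. It remains to take expectations and use \eqref{occupied}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lrecent}]
Only $0<U_n-s_b<2$ matters. For $u=1,\frac12,\frac14,\dots$ put
\[
F^{s,u}=(U_n-s)\,\one\{u<U_n-s\le2u,\ s\ge\lfloor U_n\rfloor-1\}\,F .
\]
This is a functional of the configurations from time $s+u$ on. Let $\pi=\Pro^{i,P}(s<U_n\le s+2u)$, which does not depend on $i$ or $x$. Lemma \ref{Lsym} with $p=4$ gives
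\begin{equation}\label{last}
\sum_i\mu_i(P)\,|\E^{i,P}\Gamma_bF^{s,u}|\le C(ru)^{-1/2}\min(1,q)\,\pi^{3/4}.
\end{equation}

Under $\Pro^{i,P}$, the size of the family $i$ just before time $s$ is a size--biased geometric variable. After the splitting $b$ it is thus a sum of two independent geometric variables with mean $e^{r}$. Averaged over $\F_j$, the population size at a time $\tau\ge s$ is therefore distributed as $N_\tau+N'_{\tau-j}$, where $N'$ is an independent copy of $N$. For $s<\tau\le s+2$ the corresponding density of $U_n$ is
\[
n\Pro(N_\tau+N'_{\tau-j}=n)\le ne^{-\tau}\big((1-e^{-\tau})^{n/2-1}+\Pro(N_3'>n/2)\big)\le Ce^{-|\tau-t|}.
\]
Hence $\E\pi\le Cue^{-|s-t|}$. By H\"older's inequality and \eqref{occupied}, the expectation of \eqref{last} is at most
\[
Cr^{-1/2}u^{1/4}e^{-3|s-t|/4}e^{-c(|x|-m_s)_+}.
\]
The integral of this over $(s,x)$ is at most $Ctu^{1/4}$. Using \eqref{spine} and summing over $u$ gives $Ct$.
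\end{proof}

\section{Proof of Lemma \ref{Lbessel}}\label{pbessel}
We use the Fock space identity of \citet{LP11}. If $\Pi$ is a Poisson process with intensity measure $\Theta$, $g$ is bounded, and $\Delta_\zeta g(\Pi)=g(\Pi+\delta_\zeta)-g(\Pi)$, then
\begin{equation}\label{fock}
\Var g(\Pi)=\sum_{k\ge1}\frac1{k!}\int\big(\E\Delta_{\zeta_1}\cdots\Delta_{\zeta_k}g(\Pi)\big)^2\,\Theta(d\zeta_1)\cdots\Theta(d\zeta_k).
\end{equation}
All points below lie in the region $|s-s_Q|\le12L$, $|x|\le3AL$. By \eqref{rough} and the choice of $R$, we have $e^{\psi/2}\le\mu\le e^{2\psi}$ there. Removing one ancestor changes $\mu$ by at most $e^{36L}$. This preserves \eqref{rough} in the region, which is all that the argument uses.

Let $s_0\le\theta<\theta'\le s_1$. Let $F$ be a function of the configuration at some time not earlier than $\theta'$, with $|F|\le1$, and abbreviate $F_s(\xi_s)$ to $F_s$. Let $k\le3$ and $P_j=(r_j,y_j)$ with $\theta+1\le r_j\le\theta'-1$. We first show that for every spatial derivative $\partial^\alpha$,
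\begin{equation}\label{bessel}
\int\prod_{j=1}^ke^{-2(r_j-\theta)}\mu(P_j)\ \E\Big[\big(\partial^\alpha\E[D_{P_1}\cdots D_{P_k}F\mid\F_\theta]\big)^2\Big]dy\le C_\alpha\big(\E(F_{\theta'}-F_\theta)^2+e^{-3\psi}\big),
\end{equation}
where the integral is over $y\in[-3AL,3AL]^k$. By the branching property we may replace $F$ by $F_{\theta'}$, observing the added clades at time $\theta'$.

From each particle alive at time $\theta$, follow the line of first daughters up to time $\theta+1$. Let $\mathcal G$ be generated by $\F_\theta$ and the spatial paths $\gamma$ of these lines. Given $\mathcal G$, side clades are born at unit rate along the paths. Their configurations at time $\theta'$ form a Poisson process, independent of the descendants of the endpoints of the paths. Let $\Theta$ be its intensity measure. Keeping only the clades that do not split before a time $s\in[\theta+1,\theta']$, we see that
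\[
\Theta\ge\int\Lambda(s,x)\,\mathrm{Law}(\zeta^{(s,x)})\,dx,\qquad\Lambda(s,x)=\sum_\gamma\int_\theta^{\theta+1}e^{-(s-r)}p_{s-r}(x-\gamma(r))\,dr .
\]
Use this bound with $s=r_j$ for the $j$th factor in the $k$th term of \eqref{fock}, and then apply \eqref{smooth}. The result is
\begin{equation}\label{besselG}
\int\prod_{j=1}^k\Lambda(P_j)\,\big(\partial^\alpha\E[D_{P_1}\cdots D_{P_k}F\mid\mathcal G]\big)^2dy\le C_\alpha\Var(F_{\theta'}\mid\mathcal G).
\end{equation}

Next we replace $\Lambda$ by its mean, which is $\E\Lambda(s,x)=(e-1)e^{-2(s-\theta)}\mu(s,x)$. The ancestors contribute independent terms $\Lambda_i$ to $\Lambda(s,x)$. Each path contributes at most 1, so $\Lambda_i\le M_i$, where $M_i$ is the size of the family $i$ at time $\theta$. As $\E[\Lambda_i\mid M_i]$ is proportional to $M_i$,
\[
\E\Lambda_i^2\le\E[M_i\Lambda_i]\le2e^{\theta-s_0}\E\Lambda_i .
\]
The lower tail inequality for sums of independent nonnegative variables \citep{Mau03} gives
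\[
\Pro\big(\Lambda\le\tfrac12\E\Lambda\big)\le\exp\Big(-\frac{(\E\Lambda)^2}{8\sum_i\E\Lambda_i^2}\Big)\le\exp(-e^{\psi/2-CL})\le e^{-10\psi}.
\]
The derivative in \eqref{besselG} is bounded by $C_\alpha$, by \eqref{smooth}. So the events $\{\Lambda(P_j)\le\frac12\E\Lambda(P_j)\}$ cost at most $C_\alpha(6AL)^3e^{6\psi}e^{-10\psi}\le C_\alpha e^{-3\psi}$ in the replacement. Taking expectations in \eqref{besselG} and using Jensen's inequality proves \eqref{bessel}.

For (i), take $F=\Phi$, $\theta=s_0$ and $\theta'=s_1$. By \eqref{bessel} and \eqref{rough}, all spatial derivatives of $h_k$ of order at most four satisfy the stated bound in the $L^2$ norm of the unit cube around $(y_1,\dots,y_k)$. The Sobolev inequality gives the pointwise bound.

For (ii), by symmetry it suffices to consider $P=(s,x)$, $P'=(s',x')$ with $s\le s'$. If $s'\le s+2$, use \eqref{bessel} with $k=2$, $\theta=s-1$, $\theta'=s+3$, and integrate over $s$ and $s'$. By the orthogonality of martingale increments, this part of $\|H\|^2$ is at most $C\|\Phi\|_2^2+CLe^{-3\psi}$.

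If $s'>s+2$, put $F^{P'}=\partial_{x'}\E[D_{P'}\Phi\mid\xi_{s'-1}]$. This function is defined for every configuration at time $s'-1$ and is bounded by $C$. By the branching property, $H(P,P')=\partial_x\E[D_PF^{P'}]$. Use \eqref{bessel} with $k=1$ twice: for $F^{P'}$ on the interval $[s-1,s+1]$, and for $\Phi$ on $[s'-1,s'+1]$. Integrating in time, we get
\begin{align*}
\int_{Q^*\cap\{s<s'-2\}}\mu(P)H(P,P')^2\,dP&\le C\E(F^{P'})^2+CLe^{-3\psi},\\
\int_{Q^*}\mu(P')\,\E(F^{P'})^2\,dP'&\le C\|\Phi\|_2^2+CLe^{-3\psi}.
\end{align*}
Altogether $\|H\|^2\le C\|\Phi\|_2^2+CL^3e^{-\psi}$, which implies (ii). \qed

\section{Proof of Theorem \ref{thmMM}(ii)}\label{pupper}
Define $y$ by $r_n^2\rho^2=e^{-y/t}$. Then $t\log(\hat\rho_n^2/\rho^2)=y-\kappa^{-1}(I_n(r_n)/2t)$. By \eqref{pilot}, $y$ is tight uniformly in the parameters, and it takes values in a deterministic translate of $\mathbb Z$. Also, $I_n$ is invariant under shifts of the sample. By a union bound, it therefore suffices to prove for the standard process that
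\begin{equation}\label{In}
I_n(\varrho)=2t\kappa(y)+O_P(\sqrt t),\qquad\varrho^2=e^{-y/t},
\end{equation}
uniformly over deterministic $y$ in a bounded set. The constants below may depend on this set.

For complex $z$ put
\begin{equation}\label{ez}
e_z(s,x)=e^{zx-(1+z^2/2)s},\qquad W_s(z)=\int e_z(s,x)\,\xi_s(dx).
\end{equation}
These are the additive martingales of \citet{Big92}. The estimator locates the circle $|z|=1$, which near $z=i$ is the phase boundary described by \citet{DES93} and \citet{HK18}. Adding the contributions of splitting and motion, we find
\begin{equation}\label{bracket}
d\langle W(z),W(z')\rangle_s=(1+zz')e^{(zz'-1)s}W_s(z+z')\,ds .
\end{equation}
Thus $\E|W_\infty(z)-W_s(z)|^2\le Ce^{-7s/16}$ for $|z|\le3/4$. By Doob's inequality, Cauchy's formula and the Borel--Cantelli lemma,
\begin{equation}\label{conv}
\sup_{|z|\le1/2}|W_s(z)-W_\infty(z)|=O(e^{-s/8})\quad\text{almost surely.}
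\end{equation}

Moreover, $W_\infty$ is almost surely positive on all of $[-1/4,1/4]$. Indeed, by decomposing at the first splitting, a real zero of $W_\infty$ is a common zero of two independent copies. At a fixed point the probability $p$ of a zero thus satisfies $p=p^2$, and $\E W_\infty=1$ forces $p=0$. The first copy is analytic and so has finitely many zeros in the interval, and the second copy almost surely avoids them.

Now let $z=\varrho e^{i\varphi}$ with $|\varphi-\pi/2|\le0.1$, and put $a=\operatorname{Re}z$. For large $n$ we have $|z-i|\le1/8$. The integrand of $I_n(\varrho)$ equals $e^{(1-\varrho^2)s}|W_s(z)|^2/W_s(2a)$ at $s=U_n-$. By It\^o's formula and \eqref{bracket},
\begin{equation}\label{ito}
|W_s(z)|^2=1+(1+\varrho^2)\int_0^se^{(\varrho^2-1)r}W_r(2a)\,dr+M'_s(\varphi)+2\operatorname{Re}M_s(\varphi).
\end{equation}
Here $M_s(\varphi)=\int_0^s\overline{W_{r-}(z)}\,dW_r(z)$, and $M'$ is the compensated sum of $|e_z(P_b)|^2$ over the splittings. By \eqref{conv} and $U_n=t+O_P(1)$, the first two terms of \eqref{ito} contribute
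\[
(1+\varrho^2)\int_0^{U_n}e^{(1-\varrho^2)r}dr+O_P(1)=2t\kappa(y)+O_P(1)
\]
to $I_n(\varrho)$. The third contributes $O_P(1)$, since $\E\sup_{s\le2t}M'_s(\varphi)^2\le C\int_0^\infty e^{(4a^2-1)r}dr\le C$.

For the last term, let $J$ be a subinterval of the range of $\varphi$, and put $Y_s^J=\int_JM_s(\varphi)d\varphi$. Let $\tau_K$ be the first time when $|W_s|$ exceeds $K$ somewhere in the disc of radius $1/2$ around 0. We claim that
\begin{equation}\label{YJ}
\E\sup_{s\le2t}|Y^J_{s\wedge\tau_K}|^2\le CKt .
\end{equation}
With $z'=\varrho e^{i\varphi'}$, the bracket $\langle Y^J,\overline{Y^J}\rangle$ grows at the rate
\[
\int_J\int_J\overline{W_s(z)}\,W_s(z')\,e^{(z\bar z'-1)s}\,(1+z\bar z')W_s(z+\bar z')\,d\varphi\,d\varphi' .
\]
Before $\tau_K$, Cauchy's inequalities give
\[
(1+z\bar z')W_s(z+\bar z')=\sum_{p,q\ge0}c_{pq}(z-i)^p(\bar z'+i)^q,\qquad|c_{pq}|\le3K4^{p+q}.
\]
Expanding also the exponential, we bound the rate by
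\[
3K\sum_{k,p,q\ge0}e^{-s}\frac{(\varrho^2s)^k}{k!}\,4^{p+q}|\beta_{kp}||\beta_{kq}|,\qquad\beta_{kp}=\int_J\overline{W_s(z)}\,(z-i)^pe^{ik\varphi}d\varphi .
\]
By \eqref{bracket},
\[
\E W_s(z)\overline{W_s(z')}=1+(1+z\bar z')\int_0^se^{(z\bar z'-1)r}dr=\sum_{l\ge0}\gamma_le^{il(\varphi-\varphi')}.
\]
For $s\le2t$ we have $0\le\gamma_l\le C$, because $\int_0^se^{-r}(\varrho^2r)^l\,dr/l!\le\varrho^{-2}e^{s|\varrho^2-1|}$. Parseval's identity then gives $\E|\beta_{kp}|^2\le C8^{-2p}$. So the expected rate before $\tau_K$ is at most $CK$, and \eqref{YJ} follows from Doob's inequality.

By \eqref{conv}, $\Pro(\tau_K<\infty)\to0$ as $K\to\infty$. The weight $1/W_{U_n-}(2\varrho\cos\varphi)$ and its derivative in $\varphi$ are $O_P(1)$, uniformly in $\varphi$. Integrating by parts in $\varphi$ and using \eqref{YJ}, we see that the last term of \eqref{ito} contributes $O_P(\sqrt t)$. This proves \eqref{In}. \qed

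\begin{thebibliography}{99}
\bibitem[Ablowitz et~al.(1983)]{ABF83} M.~J. Ablowitz, D.~Bar Yaacov, and A.~S. Fokas. On the inverse scattering transform for the Kadomtsev--Petviashvili equation. \emph{Stud. Appl. Math.}, 69:135--143, 1983.
\bibitem[An\'e et~al.(2017)]{AHR17} C.~An\'e, L.~S.~T. Ho, and S.~Roch. Phase transition on the convergence rate of parameter estimation under an Ornstein--Uhlenbeck diffusion on a tree. \emph{J. Math. Biol.}, 74:355--385, 2017.
\bibitem[Bartoszek and Sagitov(2015a)]{BS15a} K.~Bartoszek and S.~Sagitov. A consistent estimator of the evolutionary rate. \emph{J. Theor. Biol.}, 371:69--78, 2015. arXiv:1408.5007.
\bibitem[Bartoszek and Sagitov(2015b)]{BS15b} K.~Bartoszek and S.~Sagitov. Phylogenetic confidence intervals for the optimal trait value. \emph{J. Appl. Probab.}, 52:1115--1132, 2015.
\bibitem[Biggins(1992)]{Big92} J.~D. Biggins. Uniform convergence of martingales in the branching random walk. \emph{Ann. Probab.}, 20:137--151, 1992.
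\bibitem[Bramson(1983)]{Bra83} M.~Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.}, 44(285), 1983.
\bibitem[Chauvin and Rouault(1988)]{CR88} B.~Chauvin and A.~Rouault. KPP equation and supercritical branching Brownian motion in the subcritical speed area. Application to spatial trees. \emph{Probab. Theory Related Fields}, 80:299--314, 1988.
\bibitem[Cortines et~al.(2019)]{CHL19} A.~Cortines, L.~Hartung, and O.~Louidor. The structure of extreme level sets in branching Brownian motion. \emph{Ann. Probab.}, 47:2257--2302, 2019.
\bibitem[Crawford and Suchard(2013)]{CS13} F.~W. Crawford and M.~A. Suchard. Diversity, disparity, and evolutionary rate estimation for unresolved Yule trees. \emph{Syst. Biol.}, 62:439--455, 2013.
\bibitem[Derrida et~al.(1993)]{DES93} B.~Derrida, M.~R. Evans, and E.~R. Speer. Mean field theory of directed polymers with random complex weights. \emph{Comm. Math. Phys.}, 156:221--244, 1993.
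\bibitem[Didier(2026)]{Did26} G.~Didier. Phylogenetic dynamics of MRCA ages and empirical moments of a Brownian trait. arXiv:2605.29736, 2026.
\bibitem[Edwards(1970)]{Edw70} A.~W.~F. Edwards. Estimation of the branch points of a branching diffusion process. \emph{J. Roy. Statist. Soc. B}, 32:155--174, 1970.
\bibitem[Felsenstein(1985)]{Fel85} J.~Felsenstein. Phylogenies and the comparative method. \emph{Am. Nat.}, 125:1--15, 1985.
\bibitem[Gernhard(2008)]{Ger08} T.~Gernhard. The conditioned reconstructed process. \emph{J. Theor. Biol.}, 253:769--778, 2008.
\bibitem[Hardy and Harris(2009)]{HH09} R.~Hardy and S.~C. Harris. A spine approach to branching diffusions with applications to $L^p$-convergence of martingales. In \emph{S\'eminaire de Probabilit\'es XLII}, pages 281--330. Springer, 2009.
\bibitem[Hartung and Klimovsky(2018)]{HK18} L.~Hartung and A.~Klimovsky. The phase diagram of the complex branching Brownian motion energy model. \emph{Electron. J. Probab.}, 23, 2018. arXiv:1704.05402.
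\bibitem[Hoeffding(1948)]{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.
\bibitem[Last and Penrose(2011)]{LP11} G.~Last and M.~D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields}, 150:663--690, 2011.
\bibitem[Lockhart(1982)]{Loc82} R.~Lockhart. On the non-existence of consistent estimates in Galton--Watson processes. \emph{J. Appl. Probab.}, 19:842--846, 1982.
\bibitem[Maurer(2003)]{Mau03} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 4(1), Article 15, 2003.
\bibitem[Mulder and Crawford(2015)]{MC15} W.~H. Mulder and F.~W. Crawford. On the distribution of interspecies correlation for Markov models of character evolution on Yule trees. \emph{J. Theor. Biol.}, 364:275--283, 2015.
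\bibitem[Sagitov and Bartoszek(2012)]{SB12} S.~Sagitov and K.~Bartoszek. Interspecies correlation for neutrally evolving traits. \emph{J. Theor. Biol.}, 309:11--19, 2012.
\end{thebibliography}

\appendix
\section{Auxiliary results on particle counts}\label{AppA}
Recall $K$ and $\Psi$ from \eqref{Psi}. Much finer asymptotics near the front are given by \citet{CHL19}. We need a rough form that is uniform in time and depth, and obtain it by the standard truncated second moment method.

\begin{lemma}\label{Lcount}
There are constants $y_0,C,c$ such that for $y\ge y_0$, $s\ge1$ and $d=d(s,x)\le y^{10}$,
\[
\Pro\big(\log K(s,x)>\Psi(s,x)+Cy\big)\le Ce^{-cy}.
\]
If in addition $d\ge y^2$, then
\[
\Pro\big(\log K(s,x)<\Psi(s,x)-Cy\big)\le Ce^{-cy}.
\]
\end{lemma}

\begin{proof}
By symmetry we take $x\ge0$. Put $\phi(r,x)=r-x^2/(2r)$. We first show that for $r\ge2$ and $|x|\le2r$,
\begin{equation}\label{PZ}
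\Pro\big(K(r,x)\ge r^{-C}e^{\phi(r,x)}\big)\ge r^{-C}\min(1,e^{\phi(r,x)}).
\end{equation}
Let $v=x/r$, and let $Y$ count the particles in $[x-1,x]$ at time $r$ whose paths stay below the line $\tau\mapsto v\tau+1$. Girsanov's formula and the reflection principle give $\E Y\ge cr^{-3/2}e^\phi$. A clade started below the line at time $\tau$ has on average at most $Ce^{(r-\tau)(1-v^2/2)}\le C\max(1,e^\phi)$ particles above $x-1$ at time $r$, by the exponential Markov inequality. The spine decomposition therefore gives $\E Y^2\le\E Y\,(1+Cr\max(1,e^\phi))$, and \eqref{PZ} follows from the Paley--Zygmund inequality.

Directly from the definitions,
\begin{equation}\label{Psiphi}
\Psi=\phi(s,x)+O(y)\ \text{ if }s\le y^{20},\qquad\Psi=\sqrt2\,d+O(1)\ \text{ if }s>y^{20},\ |d|\le y^{10}.
\end{equation}

Consider the upper bound. If $d<-y$, it follows from \eqref{front}. If $d\ge-y$ and $s\le y^{20}$, it follows from $\E K(s,x)\le e^{\phi(s,x)+Cy}$ and Markov's inequality. In the remaining case put $r=y^{20}$, and apply \eqref{PZ} to the displacement $\sqrt2r+d+y+3$. Each particle counted by $K(s,x)$ has, independently and with probability at least $e^{-\sqrt2d-C'y}$, a descendant above $m_{s+r}+y$ at time $s+r$. If $\log K(s,x)>\Psi+Cy$ with $C$ large, such a descendant exists with conditional probability at least $1/2$. So the claim again follows from \eqref{front}.

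For the lower bound put $s'=(s-y^{20})_+$ and $r=s-s'-y$. By \eqref{front}, except with probability $Ce^{-cy}$, there is a particle within $y$ of $m_{s'}$ at time $s'$. Except with probability $e^{-y/2}+2e^{-y}$, it has at least $e^{y/2}$ descendants at time $s'+y$, all within $3y$ of $m_{s'}$. The displacement from any of them to $x$ is $x'=x-m_{s'}+O(y)$. In both cases of \eqref{Psiphi} we have $2\le r\le y^{20}$, $|x'|\le2r$ and $\phi(r,x')=\Psi+O(y)$. The last quantity is positive, since $\Psi\ge y^2/6$. By \eqref{PZ}, each descendant independently puts at least $e^{\Psi-Cy}$ particles in $[x-1,x+1]$ at time $s$, with probability at least $y^{-C}$. All of them fail with probability at most $\exp(-y^{-C}e^{y/2})$.
\end{proof}

\section{Auxiliary results on the heat equation}\label{AppB}
Recall that $\mathcal L=\partial_s+\frac12\partial_x^2+1$. The functions $e_z$ of \eqref{ez} satisfy $\mathcal Le_z=0$. The fundamental solutions $G_z$ used below are familiar from the scattering theory of the heat operator \citep{ABF83}.

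\begin{lemma}\label{Lheat}
Let $Q\subset Q^*$ be concentric squares with sides $L$ and $24L$, let $1\le\Omega\le L/12$ and $|v|\le\sqrt2$, and let $w$ be a positive multiple of $e^{(1+v^2/2)s-vx}$. There are a space $\mathcal V$ of continuous complex functions on $Q$, with $\dim\mathcal V\le C\Omega$, and kernels $\mathcal K_0,\mathcal K_1$ on $Q\times Q^*$, such that $\mathcal K_0(\cdot,P')\in\mathcal V$ for all $P'$,
\[
|\mathcal K_0(P,P')|\le C\sqrt{\frac{w(P')}{w(P)}},\qquad|\mathcal K_1(P,P')|\le Ce^{-\Omega}\sqrt{\frac{w(P')}{w(P)}},
\]
and for all $h\in C^{1,2}(Q^*)$ and $P\in Q$,
\[
\Big|h(P)-\int_{Q^*}(\mathcal K_0+\mathcal K_1)(P,P')\,h(P')\,dP'\Big|\le e^{CL}\sup_{Q^*}|\mathcal Lh| .
\]
\end{lemma}

\begin{proof}
Centre the squares at the origin. Put $z_0=v/2+i\sqrt{1-v^2/4}$. Then $|z_0|=1$, $\operatorname{Im}z_0\ge1/\sqrt2$, and $|e_{z_0}(P-P')|=\sqrt{w(P')/w(P)}$. For $|z|\le2$ with $\operatorname{Im}z>0$ define
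\[
G_z(s,x)=-\one\{s<0\}\,e^{-s}p_{-s}(x)+\frac1{2\pi i}\int_{\bar z}^ze_\zeta(s,x)\,d\zeta .
\]
The first term is a fundamental solution of $\mathcal L$, and hence so is $G_z$. We have
\begin{equation}\label{Gz}
|G_z|+|\partial_xG_z|\le C|e_z|\quad\text{outside }[-1,1]^2 .
\end{equation}
To see this, integrate along the vertical line through $z$, on which
\[
|e_\zeta|=|e_z|\exp\{s((\operatorname{Im}\zeta)^2-(\operatorname{Im}z)^2)/2\}.
\]
For $s\ge0$ the bound is immediate. For $s\le-1$, the function $e^{-s}p_{-s}(x)$ is the same integral over the whole line, so only $|\operatorname{Im}\zeta|>\operatorname{Im}z$ remains, and the bound follows. For $-1<s<0$ and $|x|>1$, each of the two terms satisfies it separately.

Let $\chi$ be a smooth cutoff supported inside $Q^*$ and equal to 1 on $[-6L,6L]^2$, with first and second derivatives bounded by $C$. We have $\chi h=G_{z_0}*\mathcal L(\chi h)$ and
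\[
\mathcal L(\chi h)=\chi\mathcal Lh+(\partial_s\chi-\tfrac12\partial_x^2\chi)h+\partial_x(h\,\partial_x\chi).
\]
This gives the last inequality of the lemma, with $\mathcal K_0+\mathcal K_1$ equal to
\[
\mathcal K(P,P')=G_{z_0}(P-P')\,(\partial_s\chi-\tfrac12\partial_x^2\chi)(P')+\partial_xG_{z_0}(P-P')\,\partial_x\chi(P').
\]
By \eqref{Gz}, $|\mathcal K(P,P')|\le C|e_{z_0}(P-P')|$. It remains to split $\mathcal K$.

The kernel vanishes unless $P'=(s',x')$ has $\max(|s'|,|x'|)\ge6L$. In that case $|x'-z_0s'|=|\bar z_0x'-s'|\ge4L$, as is seen by taking imaginary parts. Put $\beta=\Omega/L$, and choose $z=z(P')$ with
\[
|z-z_0|=\beta,\qquad(z-z_0)(x'-z_0s')=\beta|x'-z_0s'| .
\]
From the identity
\begin{equation}\label{ratio}
(e_\zeta/e_{z_0})(s,x)=\exp\{(\zeta-z_0)(x-z_0s)-(\zeta-z_0)^2s/2\}
\end{equation}
we get, for all $P\in Q$,
\[
|e_z/e_{z_0}|(P-P')\le\exp(-4\beta L+\beta L+7\beta^2L)\le e^{-\Omega}.
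\]
By \eqref{Gz}, the part of $\mathcal K$ obtained by writing $G_z$ for $G_{z_0}$ can be put into $\mathcal K_1$.

The differences $G_{z_0}-G_z$ and $\partial_x(G_{z_0}-G_z)$, evaluated at $P-P'$, are integrals of bounded multiples of $e_\zeta(P)e_\zeta(-P')$ over the segments $[z_0,z]$ and $[\bar z_0,\bar z]$. By \eqref{ratio}, $|e_\zeta|\le e^{C\Omega}|e_{z_0}|$ on $Q^*$ whenever $\zeta$ is within $3\beta$ of $z_0$ or $\bar z_0$. On the two segments, replace $e_\zeta(P)$ by its Taylor polynomial in $\zeta$ of degree $D$, at $z_0$ and $\bar z_0$ respectively. By Cauchy's inequalities, the resulting error in $\mathcal K$ is at most $C3^{-D}e^{C\Omega}|e_{z_0}(P-P')|$. For $D=\lceil C'\Omega\rceil$ with $C'$ large, it can also be put into $\mathcal K_1$. What is left is $\mathcal K_0$. As a function of $P$, it lies in the span $\mathcal V$ of the derivatives $\partial_\zeta^je_\zeta$, $0\le j\le D$, at $\zeta=z_0$ and $\zeta=\bar z_0$. The bound on $\mathcal K_0=\mathcal K-\mathcal K_1$ follows from those on $\mathcal K$ and $\mathcal K_1$.
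\end{proof}

\end{document}
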